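# On Reusing a Secret Sketch for Differentially Private Low-rank Factorization in the Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $m\times n$ matrix, $m\ge n$, is maintained through a linear sketch of dimension $s$, and that a rank-$k$ factorization is requested $T$ times. Each individual's data is present at only one request. Without privacy, or without sketching, $T$ requests cost no more than one. We show that this fails when both constraints are imposed, even if the sketching matrix is never revealed.

We determine the optimal additive error of $(\varepsilon,\delta)$-differentially private algorithms for every unitarily invariant notion of neighboring matrices. Over a wide range of multiplicative errors, it is
$$\Theta\Big(\big(\kappa+\phi\sqrt{\min\{T,km\}/s}\,\big)\,\sqrt{m\ln(1/\delta)}\,/\varepsilon\Big).$$
Here $\phi$ is the largest Frobenius norm of a difference of neighbors, and $\kappa$ is the same quantity for the top $k$ singular values. The secrecy of a sketch therefore wears out gradually, and after $km$ requests the sketch is no better than a published one.

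We also separate the two privacy levels of Upadhyay (2016). Under pure differential privacy and polynomially many requests, an accuracy attainable with $s=O(m)$ for rank-one neighbors requires $s=\Omega(mn)$ for Frobenius-norm neighbors.

## 1 Introduction

Recommendation systems and network monitors factor a table of recent activity again and again, while new records enter and old ones expire. Two familiar principles suggest that this repetition is free. A randomized linear sketch can be reused on inputs that do not depend on it. Private analyses of disjoint populations do not accumulate privacy loss [McS09].

These principles need not hold together. Upadhyay [Upa16] proposed two sketching algorithms for private low-rank factorization ($\mathsf{LRF}$) in the spectral norm. The first publishes its sketching matrices. The second uses less space for a weaker notion of privacy, and its privacy proof relies on a Gaussian sketching matrix that stays hidden. Both are then run under continual release with the same matrices at every epoch. But each output reveals something about a hidden matrix, so a release about one population may weaken the protection of another. We ask:

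> **(i)** How many private factorizations can one secret sketch support?
>
> **(ii)** Can the granularity of privacy force a sketch to be larger?

We answer the first question up to constant factors, and the second in the affirmative.

### 1.1 Formal Problem Description

A matrix in $\mathbb R^{m\times n}$, $m\ge n$, receives turnstile updates and is queried $T$ times. Its values $A_1,\dots,A_T$ at the queries are the *snapshots*. They are arbitrary, but fixed in advance.

An *algorithm of dimension $s$* draws a random linear map $\mathcal S:\mathbb R^{m\times n}\to\mathbb R^s$, independently of the input. It computes its outputs from $\mathcal S$, the sketches $\mathcal SA_1,\dots,\mathcal SA_T$, and its own coins. The map $\mathcal S$ is not published.

**Granularity of Privacy:** A *privacy level* is a compact set $\mathcal E$ of $m\times n$ matrices, not all zero, such that $UEV\in\mathcal E$ whenever $E\in\mathcal E$ and $U,V$ are square matrices of spectral norm at most $1$. Put
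$$\kappa=\max_{E\in\mathcal E}\Big(\sum_{i\le k}\sigma_i(E)^2\Big)^{1/2},\qquad \phi=\max_{E\in\mathcal E}\|E\|_F .$$
Then $\kappa\le\phi\le\kappa\sqrt{n/k}$. Table 1 lists examples, including the levels $\mathsf{Priv}_1$ and $\mathsf{Priv}_2$ of [Upa16] and the spectral level of Kapralov and Talwar [KT13].

**Definition 1.** Two inputs are *neighbors* if they differ in a single snapshot, by an element of $\mathcal E$. Random variables $X,Y$ are *$(\varepsilon,\delta)$-close* if $\Pr[X\in O]\le e^\varepsilon\Pr[Y\in O]+\delta$ for every measurable $O$, and vice versa. An algorithm is *$(\varepsilon,\delta)$-private* if its entire output sequences on neighbors are $(\varepsilon,\delta)$-close.

This protects a contribution that is inserted before one query and deleted before the next. Group privacy extends it to contributions that survive a constant number of queries. We do not treat contributions that persist indefinitely.

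**Problem 1** ($(\gamma,\zeta)$-$\mathsf{LRF}$ with $T$ queries). Output singular value decompositions of matrices $M_1,\dots,M_T$ of rank at most $k$ such that, for every input and every $t$,
$$\Pr\big[\|A_t-M_t\|_2\le\gamma\,\Delta_k(A_t)+\zeta\big]\ge 9/10,\qquad\text{where }\Delta_k(A)=\sigma_{k+1}(A).$$

We measure space by the dimension $s$, in exact real arithmetic. The storage of the random matrices and the scratch space used during a query are not counted.

Let $L=\ln(1/\delta)$, and let $C_0$ be a sufficiently large absolute constant. Except in the results on pure privacy, we assume
$$0<\varepsilon\le1,\qquad e^{-m/C_0}\le\delta\le(\varepsilon/m)^3,\qquad C_0km\le s\le mn.\tag{1}$$

### 1.2 Contributions of This Paper

**The Cost of Reuse:** Our main result is a matching pair of bounds.

**Theorem 2** (from Theorems 9 and 15). *Assume (1) and $C_0\sqrt{mn/s}\le\gamma\le\sqrt{km/L}$. For every privacy level and every $T$, the optimal additive error of $(\varepsilon,\delta)$-private algorithms of dimension $s$ is*
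$$\zeta=\Theta\left(\Big(\kappa+\phi\sqrt{\frac{\min\{T,km\}}{s}}\Big)\frac{\sqrt{mL}}{\varepsilon}\right).$$
*The implied constants are absolute.*

The lower bound holds even if the algorithm sees all $T$ sketches before answering. Our algorithm answers each query from the current sketch alone.

With $s=mn$, the optimal error is $\Theta(\kappa\sqrt{mL}/\varepsilon)$ for every $T$. The next corollary gives the dimension needed to match it.

**Corollary 3.** *Let $\varepsilon,\delta$ satisfy (1), $k\le n/C_0$, and $C_0\le\gamma\le\sqrt{km/L}$. The dimension necessary and sufficient for additive error $O(\kappa\sqrt{mL}/\varepsilon)$ is*
$$\Theta\Big(km+\frac{mn}{\gamma^2}+\min\{T,km\}\,\frac{\phi^2}{\kappa^2}\Big).$$

The first two terms are needed without privacy. The third is the price of privacy. For example, take the spectral level with $m=n$, $k=1$ and $\gamma=\sqrt{n/L}$. A non-private algorithm needs dimension $\Theta(nL)$ for every $T$, whereas a private one with optimal error needs $\Theta(nL+n\min\{T,n\})$.

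**Remark 1.** Every algorithm has $\gamma+1=\Omega(\sqrt{mn/s})$, so the lower end of the range in Theorem 2 is forced. In particular, the constant multiplicative error claimed in [Upa16] for dimension $\widetilde O(k^2m)$ cannot hold in general. The proof there bounds the Frobenius norm of the residual by $\sqrt k$ times its spectral norm, although the residual can have rank $n-k$. Kacham and Woodruff [KW23] already showed that a factor-$2$ approximation needs nearly quadratically many non-adaptive measurements. We use none of the theorems of [Upa16].

**Separating $\mathsf{Priv}_1$ from $\mathsf{Priv}_2$:** Both levels have $\kappa=\phi=1$. By Theorem 2 they have the same cost when $\delta>0$, and reuse is free for both. Pure privacy separates them.

**Theorem 4** (informal statement of Theorem 17). *Let $k=1$, $\delta=0$ and $T\ge mn^2$. The errors $\gamma=O(\sqrt n)$ and $\zeta=O(m/\varepsilon)$ are attainable with dimension $O(m)$ under $\mathsf{Priv}_2$. Under $\mathsf{Priv}_1$ they are attainable, but require dimension $\Omega(mn)$.*

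We do not claim that this threshold on $T$ is optimal.

### 1.3 Application to Published Sketches

**Corollary 5.** *In the setting of Theorem 2, suppose that privacy must hold with $\mathcal S$ included in the output. Then for every $T\ge1$ the optimal additive error is $\Theta\big((\kappa+\phi\sqrt{km/s})\sqrt{mL}/\varepsilon\big)$.*

At the spectral level, publishing the sketch thus multiplies the error of a single release by $\Theta(\sqrt{mn/s})$.

### 1.4 Technical Overview

*The lower bound.* A small sketch cannot fully separate a low-rank signal from a high-rank background, so part of the background appears in the output error. The adversary does not know in which direction it appears. We put the same few backgrounds in every snapshot and multiply them by private signs. Whatever the algorithm does, the Gram matrix of its $T$ errors then defines an ellipsoid containing the sign vectors. A small ellipsoid exposes the signs. The attack never has to learn the sketch.

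*The algorithm.* Back-projecting a secret Gaussian sketch gives the input plus nearly Gaussian noise. Across queries, the covariance of this noise is a $T\times T$ Gram matrix of the data, and this is what leaks. We mask it with a second sketch of only $O(T+L)$ rows, back-projected through an unrelated Gaussian matrix. The total covariance is then private. Conditioned on it, the executions on two neighbors can be coupled to differ in one snapshot only, and by little more than the inputs do.

### 1.5 Comparison with Previous Works

Two general methods were available for repeated release.

1. *Add noise to the sketch*, as in [Upa16, Upa18]. The sketch can then be reused, but the noise is calibrated to $\phi$. Theorem 2 replaces $\phi$ by $\kappa+\phi\sqrt{\min\{T,km\}/s}$.
2. *Keep an independent sketch for each query.* This multiplies the dimension $km+mn/\gamma^2$ by $T$. In Corollary 3 the cost of $T$ is additive.

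| Level | Differences of neighbors | $\kappa$ | $\phi$ | Third term of Corollary 3, for $T\le km$ |
|---|---|---|---|---|
| $\mathsf{Priv}_2$ | rank $\le 1$, $\Vert E\Vert_F\le1$ | $1$ | $1$ | $T$ |
| $\mathsf{Priv}_1$ | $\Vert E\Vert_F\le1$ | $1$ | $1$ | $T$ |
| Schatten-$p$, $p\ge2$ | $\Vert E\Vert_{S_p}\le1$ | $k^{1/2-1/p}$ | $n^{1/2-1/p}$ | $T(n/k)^{1-2/p}$ |
| Spectral | $\Vert E\Vert_2\le1$ | $\sqrt k$ | $\sqrt n$ | $Tn/k$ |

*Table 1: The price of reuse at four privacy levels.*

### 1.6 Related Works

Blocki et al. [BBDS12] showed that a hidden Gaussian projection of a padded matrix is private, and Sheffet [She19] analyzed additive Wishart noise. Our Claim 14 combines these two ideas, with the queries playing the role of the columns. Das and Dasgupta [DD25] compare public and hidden sparse sketches for regression, for one release. We know of no earlier tight bound on how the benefit of hiding a sketch for $\mathsf{LRF}$ decays with reuse.

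Adaptive inputs are known to wear out linear sketches [HW13, CS26], but our inputs are non-adaptive. Privacy is known to require extra memory for some other tasks [DSWZ23, ELM26]. Those bounds apply to general streaming algorithms, and rest on cryptography or on the need to track heavy users. Ours concern linear sketches.

Our decoder is a variant of iterative singular value thresholding [CCS10, JMD10]. Our attacks end with the correlation tests of fingerprinting [BUV14, DSSUV15], and obtain the factor $\sqrt L$ through group privacy as in [SU16].

## 2 Notations and Known Results Used in This Paper

We identify $\mathbb R^{m\times n}$ with $\mathbb R^{mn}$, so a sketch is a matrix with $mn$ columns. We write $[A]_k$ for a best rank-$k$ approximation, $\|A\|_*$ for the nuclear norm, and
$$\|A\|_{(k)}=\Big(\sum_{i\le k}\sigma_i(A)^2\Big)^{1/2}=\max\{\langle A,Y\rangle:\operatorname{rank}Y\le k,\ \|Y\|_F\le1\}.$$
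A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. Implied constants are absolute and do not depend on $C_0$.

**Fact 6** ([DS01]). *Let $G$ be an $a\times b$ standard Gaussian matrix, $a\ge b$. Each of the events $\sigma_1(G)>\sqrt a+\sqrt b+x$ and $\sigma_b(G)<\sqrt a-\sqrt b-x$ has probability at most $e^{-x^2/2}$. If $f$ is $\Lambda$-Lipschitz in the Frobenius norm, then $\ln\mathbb Ee^{f(G)}\le\mathbb Ef(G)+\Lambda^2/2$.*

**Fact 7** ([CP11, Theorem 2.3]). *Let $R$ have $s$ rows and independent $\mathcal N(0,1/s)$ entries, where $s/(km)$ exceeds an absolute constant. With probability $1-e^{-\Omega(s)}$,*
$$\big|\|RX\|^2-\|X\|_F^2\big|\le\|X\|_F^2/8\quad\text{for all }X\text{ of rank at most }5k.\tag{2}$$

**Fact 8** (see [DR14]). *Let $\varepsilon\le1$ and $\delta\le1/2$.*

1. *If $\|x-x'\|\le\Delta$, $g$ is standard Gaussian, and $\rho$ is at least a large constant times $\Delta\sqrt L/\varepsilon$, then $x+\rho g$ and $x'+\rho g$ are $(\varepsilon,\delta)$-close.*
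2. *If two inputs are joined by $r$ neighboring steps, the probabilities $P,P'$ that an $(\varepsilon,\delta)$-private algorithm assigns to an event satisfy $P\le e^{r\varepsilon}(P'+r\delta)$.*

## 3 A Differentially Private Algorithm That Reuses Its Sketch

The algorithm appears in Figure 1. It uses two deterministic maps, $\mathsf{Sh}$ and $\mathsf{Dec}$, which are constructed below.

> **Initialization.** Let $h=\min\{T+L,km\}$. For large constants $C_1$ and then $C_2$, set
> $$u=\lceil C_1h\rceil,\qquad\sigma=C_2\phi\sqrt{uL}/\varepsilon,\qquad\rho=C_2\big(\kappa+\phi\sqrt{h/s}\big)\sqrt L/\varepsilon.$$
> Draw four independent matrices with $mn$ columns and independent centered Gaussian entries:
> - $R$ and $S$, with $s$ rows and variance $1/s$, where $R$ is then conditioned on (2);
> - $\Omega$, with $u$ rows and variance $1/u$;
> - $\Gamma$, with $u$ rows and variance $1/s$.
>
> **Update rule.** Maintain $RA$, $SA$ and $\Omega A$.
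>
> **Computing the factorization at query $t$.**
> 1. Let $\widehat A_t=\mathsf{Dec}(RA_t)$, and write $a_t=A_t-\widehat A_t$.
> 2. By linearity, compute $y_t=Sa_t$ and $z_t=4(\Omega a_t+\sigma g_t)$, with a fresh $g_t\sim\mathcal N(0,I_u/u)$. If $T+L>km$, set $z_t=0$ instead.
> 3. Let $B_t=\widehat A_t+S^{\mathsf T}y_t+\Gamma^{\mathsf T}z_t$.
> 4. Output the SVD of $M_t=[\mathsf{Sh}(B_t)+\rho G_t]_k$, with a fresh standard Gaussian $G_t$.

*Figure 1: Private low-rank factorization with a reusable sketch (Reusable-LRF).*

**Theorem 9.** *Assume (1). After rescaling its parameters by constants, Reusable-LRF has the following properties.*

1. *It has dimension at most $s$.*
2. *It solves Problem 1 with $\gamma=O(\sqrt{mn/s})$ and $\zeta=O\big((\kappa+\phi\sqrt{h/s})\sqrt{mL}/\varepsilon\big)$.*
3. *It is $(\varepsilon,\delta)$-private. If $T+L>km$, this holds even when the sketching matrices are published.*

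As written, the algorithm has dimension $2s+u\le3s$, and we prove $(O(\varepsilon),O(\delta))$-privacy. Dividing $s,\varepsilon,\delta$ by constants gives the theorem. Lemmas 10 and 11 construct the two maps, Lemma 12 proves correctness, and Lemma 13 proves privacy.

For $A=\sum_i\sigma_iu_iv_i^{\mathsf T}$, define
$$\mathsf{Sh}_\tau(A)=\sum_i(\sigma_i-\tau)_+u_iv_i^{\mathsf T},\qquad\tau(A)=\Big(\frac1k\sum_{i=k+1}^{2k}\sigma_i^2\Big)^{1/2},\qquad\mathsf{Sh}(A)=\mathsf{Sh}_{\tau(A)}(A).$$

**Lemma 10.** *The matrix $\mathsf{Sh}(A)$ has rank at most $2k$, and $\|A-\mathsf{Sh}(A)\|_2\le\Delta_k(A)$. Moreover, $\|\mathsf{Sh}(A)-\mathsf{Sh}(A')\|_F\le4\|A-A'\|_{(k)}$.*

*Proof.* The first two statements follow from $\sigma_{2k}\le\tau(A)\le\sigma_{k+1}$.

Let $E=A-A'$, and assume $\tau=\tau(A)\ge\tau'=\tau(A')$. The matrix $X=\mathsf{Sh}_\tau(A)-\mathsf{Sh}_\tau(A')$ has rank at most $4k$. The map $\mathsf{Sh}_\tau$ is the proximal map of $\tau\|\cdot\|_*$ [CCS10], so it is firmly nonexpansive. Hence
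$$\|X\|_F^2\le\langle X,E\rangle\le\|X\|_F\|E\|_{(4k)}\le2\|X\|_F\|E\|_{(k)}.$$
Also $\|\mathsf{Sh}_\tau(A')-\mathsf{Sh}_{\tau'}(A')\|_F\le\sqrt{2k}\,(\tau-\tau')$. Finally, Mirsky's inequality for the norm $\|\cdot\|_{(k)}$ gives
$$\sqrt k\,(\tau-\tau')\le\Big(\sum_{i=k+1}^{2k}(\sigma_i(A)-\sigma_i(A'))^2\Big)^{1/2}\le\|E\|_{(k)}.$$
The lemma follows because $2+\sqrt2\le4$. ∎

**Lemma 11.** *If $R$ satisfies (2), there is a map $\mathsf{Dec}:\mathbb R^s\to\mathbb R^{m\times n}$, $9$-Lipschitz into the Frobenius norm, with $\mathsf{Dec}(RX)=X$ whenever $\operatorname{rank}X\le k$.*

*Proof.* Polarizing (2) gives $\|(I-R^{\mathsf T}R)X\|_{(k)}\le\|X\|_F/8$ for $X$ of rank at most $4k$. Also $\|R^{\mathsf T}y\|_{(k)}\le\sqrt{9/8}\,\|y\|$ for every $y$.

By Lemma 10, the map $X\mapsto\mathsf{Sh}(X+R^{\mathsf T}(y-RX))$ is therefore a $\frac12$-contraction of the closed set of matrices of rank at most $2k$. Let $\mathsf{Dec}(y)$ be its unique fixed point. Then
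$$\|\mathsf{Dec}(y)-\mathsf{Dec}(y')\|_F\le\tfrac12\|\mathsf{Dec}(y)-\mathsf{Dec}(y')\|_F+4\sqrt{9/8}\,\|y-y'\|,$$
which gives the Lipschitz bound. If $y=RX$ and $\operatorname{rank}X\le k$, then $X$ is the fixed point. ∎

For any fixed $X$, with probability $1-O(e^{-m})$,
$$\|RX\|\le2\|X\|_F\qquad\text{and}\qquad\|S^{\mathsf T}SX-X\|_2=O(\sqrt{m/s})\,\|X\|_F.\tag{3}$$
The first bound follows from Fact 6, since conditioning on (2) at most doubles probabilities. For the second, take $\|X\|_F=1$. Then $S^{\mathsf T}SX$ has the law of
$$\|SX\|^2X+s^{-1/2}\|SX\|\,(G-\langle G,X\rangle X),$$
with $G$ an independent standard Gaussian matrix. Fact 6 bounds each term.

**Lemma 12.** *Reusable-LRF has the errors stated in Theorem 9.*

*Proof.* Fix a query and drop its index. Apply (3) to $A-[A]_k$. Lemma 11 then gives
$$\|a\|_F\le19\|A-[A]_k\|_F\le19\sqrt n\,\Delta_k(A).$$
We have $B-A=(S^{\mathsf T}S-I)a+\Gamma^{\mathsf T}z$, and $a$ is independent of $S,\Omega,\Gamma$. Given $z$, the matrix $\Gamma^{\mathsf T}z$ is $\|z\|/\sqrt s$ times a standard Gaussian matrix. Except with probability $e^{-\Omega(u)}$, we have $\|z\|\le8(\|a\|_F+\sigma)$. By (3) and Fact 6, with probability at least $9/10$,
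$$\|B-A\|_2=O(\sqrt{m/s})\big(\sqrt n\,\Delta_k(A)+\sigma\big)\qquad\text{and}\qquad\|G\|_2\le3\sqrt m.$$
By Weyl's inequality, for any $Y$, both $[Y]_k$ and $\mathsf{Sh}(Y)$ lie within $\Delta_k(A)+2\|Y-A\|_2$ of $A$. Hence
$$\|M-A\|_2\le3\Delta_k(A)+4\|B-A\|_2+2\rho\|G\|_2.$$
Substituting $\sigma$ and $\rho$ proves the lemma. ∎

**Lemma 13.** *Reusable-LRF is $(O(\varepsilon),O(\delta))$-private. If $T+L>km$, the sketching matrices may be published.*

We need the following claim, proved in Appendix A. Let $W(\Sigma)$ denote the average of $xx^{\mathsf T}$ over $u$ independent vectors $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^T$.

**Claim 14.** *Let $u\ge C_1(T+L)$ and $\Sigma\succ0$. Let $\Lambda_1,\Lambda_2$ be symmetric, of rank at most $2$, with $\|\Sigma^{-1/2}\Lambda_i\Sigma^{-1/2}\|_2\le\varepsilon/\sqrt{uL}$. Then $W(\Sigma)$ and $W(\Sigma+\Lambda_1)+\Lambda_2$ are $(O(\varepsilon),O(\delta))$-close.*

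*Proof of Lemma 13.* Fix neighbors with $A_j-A_j'=E\in\mathcal E$. Primes refer to the second input. At a cost of $O(\delta)$ in probability, fix $R$ with $\|RE\|\le2\phi$. Then
$$e:=a_j-a_j'=E-(\widehat A_j-\widehat A_j')\quad\text{satisfies}\quad\|e\|_F\le19\phi.$$

Suppose first that $T+L>km$. Only $B_j$ changes, and $B_j-B_j'=E+(S^{\mathsf T}S-I)e$. By (3), except with probability $O(\delta)$ over $S$,
$$\|B_j-B_j'\|_{(k)}\le\kappa+O(\phi\sqrt{km/s}).$$
Lemma 10 and Fact 8 give privacy for each such pair $R,S$, as required.

Now suppose that $h=T+L$. Let $\mathbf a,\mathbf y,\mathbf z,\widehat{\mathbf A},\mathbf B$ be the matrices whose $t$-th columns are the vectors $a_t,y_t,z_t,\widehat A_t,B_t$. Let $P$ be the projector onto the span of $a_1,\dots,a_T,e$, which has dimension at most $T+1$. By Fact 6, except with probability $O(\delta)$,
$$\|P(S^{\mathsf T}S-I)P\|_2=O(\sqrt{h/s})\le1.\tag{4}$$
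Condition on a value of $SP$ satisfying (4). This fixes $\mathbf y$ and $\mathbf y'$, and leaves the law of $S(I-P)$ unchanged. Define
$$K=\mathbf y^{\mathsf T}\mathbf y+\mathbf z^{\mathsf T}\mathbf z,\qquad K'=\mathbf y'^{\mathsf T}\mathbf y'+\mathbf z'^{\mathsf T}\mathbf z'.$$

*Step 1: $K$ and $K'$ are close.* The matrix $\mathbf z^{\mathsf T}\mathbf z$ has the law of $W(\Sigma)$, where $\Sigma=16(\mathbf a^{\mathsf T}\mathbf a+\sigma^2I)$. Let $\Lambda_1=\Sigma'-\Sigma$ and $\Lambda_2=\mathbf y'^{\mathsf T}\mathbf y'-\mathbf y^{\mathsf T}\mathbf y$. Both vanish outside row and column $j$, so they have rank at most $2$. Moreover,
$$\|\mathbf a\Sigma^{-1/2}\|_2\le\tfrac14,\qquad\|(\mathbf a-\mathbf a')\Sigma^{-1/2}\|_2\le5\phi/\sigma,\qquad\|SP\|_2^2\le2.$$
Thus $\|\Sigma^{-1/2}\Lambda_i\Sigma^{-1/2}\|_2=O(\phi/\sigma)\le\varepsilon/\sqrt{uL}$. By Claim 14, $K$ and $K'$ are $(O(\varepsilon),O(\delta))$-close.

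*Step 2: $K$ is large.* Call a matrix *good* if it is $\succeq\mathbf y^{\mathsf T}\mathbf y+\mathbf y'^{\mathsf T}\mathbf y'$. By Fact 6, $\mathbf z^{\mathsf T}\mathbf z\succeq\Sigma/4$ with probability at least $1-\delta$. In that case $K$ is good, because
$$\mathbf y'^{\mathsf T}\mathbf y'\preceq2\mathbf a'^{\mathsf T}\mathbf a'\preceq4\mathbf a^{\mathsf T}\mathbf a+4\|e\|_F^2I\preceq\Sigma/4.$$

*Step 3: a coupling.* Condition the two executions on $K=K_0$ and $K'=K_0$ respectively, where $K_0$ is good. The rows of $\Gamma^{\mathsf T}\mathbf z$ are then independent with law $\mathcal N(0,(K_0-\mathbf y^{\mathsf T}\mathbf y)/s)$.

Let $\widetilde S$ be a fresh matrix with the original distribution of $S$. Let $\mathbf Z$ have independent rows with law $\mathcal N(0,(K_0-\mathbf y^{\mathsf T}\mathbf y-\mathbf y'^{\mathsf T}\mathbf y')/s)$. The two conditional laws are those of
$$\mathbf B=\widehat{\mathbf A}+S^{\mathsf T}\mathbf y+\widetilde S^{\mathsf T}\mathbf y'+\mathbf Z,\qquad\mathbf B'=\widehat{\mathbf A}'+S^{\mathsf T}\mathbf y'+\widetilde S^{\mathsf T}\mathbf y+\mathbf Z.$$
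The matrices $S(I-P)$ and $\widetilde S(I-P)$ are identically distributed, and are independent of each other and of $SP,\widetilde SP,\mathbf Z$. We may therefore exchange them in the expression for $\mathbf B'$. After this exchange, $\mathbf B-\mathbf B'$ vanishes outside column $j$, and
$$B_j-B_j'=E+P(S^{\mathsf T}S-I)Pe-P\widetilde S^{\mathsf T}Se.$$
The second term has Frobenius norm $O(\phi\sqrt{h/s})$ by (4). The third is a spherical Gaussian in at most $T+1$ dimensions, with coordinate variance $\|Se\|^2/s$. It obeys the same bound with probability $1-\delta$. Then $\|B_j-B_j'\|_{(k)}\le\kappa+O(\phi\sqrt{h/s})$. By Lemma 10 and Fact 8, the conditional outputs are $(\varepsilon,2\delta)$-close.

To finish, fix an output event. Let $f(K_0)$ and $f'(K_0)$ be its conditional probabilities on the two inputs, extended by zero where undefined. Steps 2 and 3, followed by Step 1, give
$$\mathbb Ef(K)\le\mathbb E\min\{1,e^\varepsilon f'(K)\}+3\delta\le e^{O(\varepsilon)}\,\mathbb Ef'(K')+O(\delta).\qquad∎$$

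This completes the proof of Theorem 9.

## 4 A Matching Lower Bound for Every Linear Sketch

**Theorem 15.** *Let an algorithm of dimension $s$ solve Problem 1.*

1. *If $m\ge C_0$, then $\gamma+1\ge\sqrt{mn/s}/135$.*
2. *If (1) holds and the algorithm is $(\varepsilon,\delta)$-private, then $\zeta=\Omega(\kappa\sqrt{mL}/\varepsilon)$.*
3. *If in addition $1\le\gamma\le\sqrt{km/L}$, then $\zeta=\Omega\big(\phi\sqrt{\min\{T,km\}/s}\cdot\sqrt{mL}/\varepsilon\big)$.*

Part 3 is the main assertion. Part 1 is in the spirit of known bounds for matrix sensing [CP11, KW23], and part 2 is a fingerprinting argument.

Write $d=km$ and $\theta=s/(mn)$. By setting surplus snapshots to zero, we may assume $T\le d/4$.

**The Hard Inputs:** Fix an integer $p\le d$, a scale $\beta>0$, a sign matrix $\mathbf C\in\{\pm1\}^{p\times T}$, and a matrix $D\in\mathbb R^{n\times n}$. Draw independently:

- a uniformly random $V\in\mathbb R^{n\times k}$ with orthonormal columns;
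- matrices $X_t\in\mathbb R^{m\times k}$ with independent $\mathcal N(0,\lambda^2)$ entries, where $\lambda^2=\beta^2pT/\theta$;
- standard Gaussian matrices $Z_1,\dots,Z_p\in\mathbb R^{m\times n}$.

The snapshots are
$$A_t=X_tV^{\mathsf T}D+N_t,\qquad N_t=\beta\sum_{i\le p}\mathbf C_{it}Z_iD.\tag{5}$$
Let $\mathbf F\in\mathbb R^{d\times T}$ have the vectorized columns $F_t=M_t(V^{\mathsf T}D)^\dagger-X_t$.

**Lemma 16.** *With probability at least $0.98$, every row $x\in\{\pm1\}^T$ of $\mathbf C$ satisfies*
$$\mathbf F^{\mathsf T}\mathbf F\succeq\frac{\beta^2d}{2000\,\theta}\,xx^{\mathsf T}.$$

*Proof.* Let $J:\mathbb R^d\to\mathbb R^{mn}$ be the isometry $X\mapsto XV^{\mathsf T}$. Let $\Pi$ be the projector onto the row space of the map $Y\mapsto\mathcal S(YD)$. It has rank at most $s$ and is independent of $V$. Since $\mathbb EJJ^{\mathsf T}=(k/n)I$,
$$\mathbb E\operatorname{tr}(J^{\mathsf T}\Pi J)\le\theta d.\tag{6}$$
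With probability $0.99$ this trace is at most $100\theta d$. Fix such $V$ and $\mathcal S$, and fix the coins.

Let $\mathbf X$ and $\mathbf Z$ have columns $X_t$ and $Z_i$. The outputs are determined by the observation $\Pi(J\mathbf X+\beta\mathbf Z\mathbf C)$. Choose an orthonormal eigenbasis $w_1,\dots,w_d$ of $J^{\mathsf T}\Pi J$, with eigenvalues $\mu_i$. At least $d/2$ indices have $\mu_i\le200\theta$; call them *weak*.

For $\mu_i>0$, the vectors $q_i=\Pi Jw_i/\sqrt{\mu_i}$ are orthonormal. The component of the observation along $q_i$ is
$$\sqrt{\mu_i}\,\mathbf X^{\mathsf T}w_i+\beta\,\mathbf C^{\mathsf T}\mathbf Z^{\mathsf T}q_i.$$
The remaining components are independent of these and of $\mathbf X$. Hence, given the observation, the vectors $\mathbf X^{\mathsf T}w_i$ are independent Gaussians. With $K=\beta^2\mathbf C^{\mathsf T}\mathbf C$, their covariances are $\lambda^2K(\mu_i\lambda^2I+K)^{-1}$ if $\mu_i>0$, and $\lambda^2I$ otherwise.

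Since $\|K\|_2\le\theta\lambda^2$, the covariance at every weak index is at least
$$K/(201\theta)\succeq\nu^2xx^{\mathsf T},\qquad\text{where }\nu^2=\beta^2/(201\theta).$$
Let $\mathbf F_1$ have the rows $w_i^{\mathsf T}\mathbf F$ for weak $i$. Its conditional law is that of $\mathbf F_0+\nu gx^{\mathsf T}$, where $g$ is a standard Gaussian vector independent of the random matrix $\mathbf F_0$.

Let $Q$ project onto the orthogonal complement of the columns of $\mathbf F_0$. Its rank is at least $d/2-T\ge d/4$. Therefore
$$\mathbf F^{\mathsf T}\mathbf F\succeq\mathbf F_1^{\mathsf T}Q\mathbf F_1=\nu^2\|Qg\|^2xx^{\mathsf T},$$
and $\|Qg\|^2\ge d/8$ except with probability $e^{-\Omega(d)}$. A union bound over the $p\le d$ rows finishes the proof. ∎

*Proof of part 1.* Take $p=T=1$ and $D=I$. With positive probability, the conclusion of Lemma 16 holds, the output is accurate, and $\|N_1\|_2\le3\beta\sqrt m$. Since $\Delta_k(A_1)\le\|N_1\|_2$, this gives
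$$\beta\sqrt{d/(2000\theta)}\le\|F_1\|_F\le\sqrt k\,\big(3(\gamma+1)\beta\sqrt m+\zeta\big).$$
Let $\beta\to\infty$. ∎

For parts 2 and 3, set $r=\lfloor L/(4\varepsilon)\rfloor$. By (1), $r\ge L/(8\varepsilon)$. We use the following consequence of Fact 8. Consider a random pair of inputs and a random output event, which is empty unless the inputs are within $r$ neighboring steps. If the event has overall probability at most $\delta$ on one input, then on the other it has probability at most
$$e^{r\varepsilon}(r+1)\delta\le(L/\varepsilon)\,\delta^{3/4}\le5/m^2.\tag{7}$$
The last step uses $L\delta^{1/12}\le5$ and $\delta\le(\varepsilon/m)^3$.

*Proof of part 2.* Choose $E\in\mathcal E$ attaining $\kappa$. Let $q=k\lfloor m/(32L)\rfloor$. For $i\le q$, let $D_i$ be the diagonal matrix of the top $k$ singular values of $E$, shifted cyclically by $i$ places. With independent $m\times k$ standard Gaussian matrices $G_i$, put $W=\sum_iG_iD_i$. Its entries are independent with variance $w^2=q\kappa^2/k$.

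Take $A_1=\beta\,(W\ \ 0)$, with $\beta=r/(3\sqrt m)$, and let the other snapshots be zero. Let $Y$ consist of the first $k$ columns of $M_1/\beta$. Let $Q$ be its polar factor, so that $Q$ has orthonormal columns and $\langle Q,Y\rangle=\|Y\|_*$.

If $\|G_i\|_2\le3\sqrt m$, deleting the $i$-th summand from the input takes $r$ neighboring steps. After this deletion, $Q$ is independent of $G_i$, so $\langle Q,G_iD_i\rangle\sim\mathcal N(0,\kappa^2)$. Apply (7) and a union bound, noting that $q\le m^2/C_0$. On the true input, with probability $0.99$,
$$\langle Q,W\rangle\le q\kappa\sqrt{2L}\le kw\sqrt m/4.$$
On the other hand, with probability $0.89$ we have $\sigma_k(W)\ge w\sqrt m/2$ and $\|Y-W\|_2\le\zeta/\beta$. Then
$$\langle Q,W\rangle\ge kw\sqrt m/2-2k\zeta/\beta.$$
Hence $\zeta\ge rw/24=\Omega(\kappa\sqrt{mL}/\varepsilon)$. ∎

*Proof of part 3.* If $\phi/\kappa$ is bounded by a constant, part 2 suffices, because $km\le s$. So assume that this ratio exceeds a large constant. Choose $E\in\mathcal E$ attaining $\phi$, and let $D$ be diagonal with entries $\min\{\sigma_i(E),\kappa/\sqrt k\}$. Then
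$$\|D\|_2\le\kappa/\sqrt k,\qquad\|D\|_F^2\ge\phi^2-\kappa^2\ge\phi^2/2.$$
Also $UD\in\mathcal E$ for every $m\times n$ matrix $U$ with $\|U\|_2\le1$.

Use the inputs (5) with $p=\lceil32L\rceil$, $\beta=r/(6\sqrt{pm})$, and a uniformly random $\mathbf C$. Denote the columns of $\mathbf C$ by $c_t$.

*Step 1: the errors are short.* Each of the following events has probability at least $0.99$:
$$\Big\|\sum_ic_{(i)}Z_i\Big\|_2\le3\sqrt{pm}\quad\text{for all signs }c_{(1)},\dots,c_{(p)};\tag{8}$$
$$\sigma_k(V^{\mathsf T}D)\ge\|D\|_F/(5\sqrt n).\tag{9}$$
For (8), the failure probability is at most $2^pe^{-m/2}$.

For (9), write $V=G(G^{\mathsf T}G)^{-1/2}$ with $G$ standard Gaussian. By Bernstein's inequality, a fixed unit vector $w$ has $\|DGw\|^2\in(1\pm\frac14)\|D\|_F^2$, except with probability $2\exp(-\Omega(\|D\|_F^2/\|D\|_2^2))$. The ratio in the exponent is a large multiple of $k$. A union bound over a $\frac14$-net of size $9^k$ gives $\sigma_k(DG)^2\ge\|D\|_F^2/2$. Combine this with $\|G\|_2\le3\sqrt n$.

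Under (8), we have $\Delta_k(A_t)\le\|N_t\|_2\le r\|D\|_2/2$. Under (8) and (9), every accurate output therefore satisfies
$$\|F_t\|_F\le b:=5\sqrt{kn}\,(\gamma r\|D\|_2+\zeta)/\|D\|_F.$$
Let $\mathcal I=\{t:\|F_t\|_F\le b\}$. By Markov's inequality, with probability at least $2/3$, at most $3T/10$ outputs are inaccurate. So with probability at least $0.6$, we have (8), the conclusion of Lemma 16, and $|\mathcal I|\ge7T/10$. Call this event $\mathcal G$.

We will show that
$$\frac{2000\,\theta\,b^2}{\beta^2d}>\frac T{100}.\tag{10}$$
Suppose not.

*Step 2: short errors expose the signs.* Let $\mathbf F_{\mathcal I}$ be $\mathbf F$ with the columns outside $\mathcal I$ set to zero, and put
$$\Sigma=\frac{2000\,\theta}{\beta^2d}\,\mathbf F_{\mathcal I}^{\mathsf T}\mathbf F_{\mathcal I}.$$
Then $\operatorname{tr}\Sigma\le T^2/100$. Let $H$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $T/10$. It is supported on $\mathcal I\times\mathcal I$, and $\operatorname{tr}H\le T/10$.

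On $\mathcal G$, the restriction $x_{\mathcal I}$ of each row $x$ of $\mathbf C$ satisfies $x_{\mathcal I}x_{\mathcal I}^{\mathsf T}\preceq\Sigma$. Hence $\|(I-H)x_{\mathcal I}\|^2\le T/10$, and
$$\sum_{t\ne t'}H_{tt'}x_tx_{t'}\ge|\mathcal I|-T/10-\operatorname{tr}H\ge T/2.$$
Define $v_t=\sum_{t'\ne t}H_{tt'}c_{t'}$. Summing over the rows, and using $\|H-\operatorname{diag}H\|_2\le1$, we obtain on $\mathcal G$
$$\sum_t\langle c_t,v_t\rangle\ge pT/2,\qquad\sum_t\|v_t\|^2\le pT.$$
Call $t$ *exposed* if $\langle c_t,v_t\rangle>\sqrt p\,\|v_t\|/4$. By Cauchy–Schwarz, the unexposed indices contribute at most $pT/4$ to the first sum, and any $q$ indices contribute at most $p\sqrt{qT}$. So on $\mathcal G$ at least $T/16$ indices are exposed. Consequently, for some fixed $t$,
$$\Pr[\text{(8) holds and }t\text{ is exposed}]\ge0.6/16>1/30.$$

*Step 3: privacy forbids this.* The vector $v_t$ is computed from the outputs, $V$, $\mathbf X$, and the columns $c_{t'}$ with $t'\ne t$. Replace $c_t$ in the input by the all-ones vector. Under (8), this takes $r$ neighboring steps.

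On the modified input, $v_t$ is independent of $c_t$. By Hoeffding's inequality, $t$ is then exposed with probability at most $e^{-p/32}\le\delta$. Now (7) gives $1/30\le5/m^2$, a contradiction. This proves (10).

Substituting $b,\beta,d,\theta$ in (10) gives
$$\gamma r\|D\|_2+\zeta=\Omega\Big(\|D\|_F\,r\sqrt{\frac{mT}{ps}}\Big)=\Omega\Big(\phi\sqrt{\frac Ts}\cdot\frac{\sqrt{mL}}\varepsilon\Big).$$
Finally, $\gamma r\|D\|_2\le\kappa\sqrt{mL}/(4\varepsilon)$, which is $O(\zeta)$ by part 2. ∎

*Proof of Theorem 2.* The range of $\gamma$ implies $s\ge nL/k$. Hence $\phi\sqrt{L/s}\le\kappa$, and the bounds of Theorems 9 and 15 agree. ∎

*Proof of Corollary 3.* Sufficiency follows from Theorem 2, capping the dimension at $mn$.

For necessity, suppose $s<km$. Every sketch then vanishes on some nonzero matrix supported on the first $k$ columns. A Gaussian input on those columns, with variance tending to infinity, rules out any finite $\zeta$. So $s\ge km$. The other two terms follow from parts 1 and 3 of Theorem 15, after padding the sketch to dimension $C_0km$ if needed. ∎

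*Proof of Corollary 5.* For the upper bound, run Reusable-LRF with the number of queries set to $\max\{T,km\}$.

For the lower bound, take a one-query algorithm that stays private when $\mathcal S$ is published. Run it on $km$ snapshots with a common $\mathcal S$ and independent decoding coins. The outputs on unchanged snapshots can be simulated from $\mathcal S$, so the combined algorithm is private. Apply Theorem 15. ∎

## 5 Separating the Two Privacy Levels Under Pure Differential Privacy

**Theorem 17.** *Let $k=1$, $\delta=0$, $0<\varepsilon\le1$ and $m\ge n\ge C_0$.*

1. *Under $\mathsf{Priv}_2$, dimension $O(m)$ suffices for $\gamma=O(\sqrt n)$ and $\zeta=O(m/\varepsilon)$, for every $T$.*
2. *Under $\mathsf{Priv}_1$, dimension $mn$ suffices for the same errors.*
3. *Under $\mathsf{Priv}_1$, if $\gamma\ge1$ and $C_0\gamma^2s\le\min\{T,m^2n\}$, then $\zeta=\Omega(\sqrt{mn/s}\cdot m/\varepsilon)$.*

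Theorem 4 follows: either the condition in part 3 fails or its conclusion holds, and both cases force $s=\Omega(mn)$. Parts 1 and 2 combine the maps of Section 3 with the norm-based noise of [HT10]. Part 3 is the substance of the theorem.

*Proof of parts 1 and 2.* Draw $R$ with $\Theta(m)$ rows, conditioned on (2). Let the vectors $\xi_t$ be independent, with density proportional to $e^{-\varepsilon\|\xi\|/5}$. This noise hides any shift of norm at most $5$, and $\mathbb E\|\xi_t\|=O(m/\varepsilon)$.

Under $\mathsf{Priv}_2$, output $[\mathsf{Dec}(RA_t+\xi_t)]_1$. Privacy follows from (2). Accuracy follows from Lemma 11, the first bound in (3), and Markov's inequality.

Under $\mathsf{Priv}_1$, apply the same procedure to $\mathsf{Sh}(A_t)$. By Lemma 10, differences of neighbors become matrices of rank at most $4$ and Frobenius norm at most $4$. Their sketches have norm at most $5$. ∎

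*Proof of part 3.* We may assume $\zeta>0$. Set $\theta=s/(mn)$, $\tau=\zeta/(\gamma\sqrt m)$ and $\lambda=700\gamma\tau$. Let $v\in\mathbb R^n$ be a uniformly random unit vector, and let $Jx=xv^{\mathsf T}$. The snapshots are
$$A_t=\lambda Jx_t+\tau W_t,$$
with independent standard Gaussians $x_t\in\mathbb R^m$ and $W_t\in\mathbb R^{m\times n}$.

Let $q_t$ be the direction of $M_tv$, rounded to a fixed finite $\frac1{100}$-net of the unit sphere (and arbitrary in the net if $M_tv=0$). Let $\mathbf Q\in\mathbb R^{m\times T}$ and $\mathbf W\in\mathbb R^{mn\times T}$ have columns $q_t$ and $W_t$. We bound $\mathbb E\|\mathbf W\mathbf Q^{\mathsf T}\|_*$ from both sides.

*Accuracy makes it large.* Except with probability $0.101$, the output $M_t$ is accurate and $\|W_t\|_2\le3\sqrt m$. Then $\|M_tv/\lambda-x_t\|\le\sqrt m/100$, so
$$\langle q_t,x_t\rangle\ge0.99\|x_t\|-0.02\sqrt m.$$
In all cases $\langle q_t,x_t\rangle\ge-\|x_t\|$. Since $\mathbb E\big|\|x_t\|-\sqrt m\big|=O(1)$, we get $\mathbb E\langle q_t,x_t\rangle\ge\frac34\sqrt m$.

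Let $\Pi$ project onto the row space of $\mathcal S$. Let $P$ project onto the eigenvectors of $J^{\mathsf T}\Pi J$ with eigenvalue at most $16\theta$. By (6), $\mathbb E\operatorname{rank}(I-P)\le m/16$. Hence $\mathbb E\|(I-P)x_t\|\le\sqrt m/4$, and $\mathbb E\langle Pq_t,x_t\rangle\ge\sqrt m/2$.

Given $\mathcal S$ and $v$, the centered Gaussian vector $\lambda J^{\mathsf T}\Pi W_t-\tau x_t$ is uncorrelated with every $\Pi A_{t'}$. It is therefore independent of the outputs, and
$$\mathbb E\langle\Pi JPq_t,W_t\rangle=\frac\tau\lambda\,\mathbb E\langle Pq_t,x_t\rangle\ge\frac{\sqrt m}{1400\gamma}.$$
Sum over $t$, and use $\|\Pi JP\|_2\le4\sqrt\theta$ with the duality of the spectral and nuclear norms. This gives
$$\mathbb E\|\mathbf W\mathbf Q^{\mathsf T}\|_*\ge T\mu,\qquad\text{where }\mu=\frac{\sqrt{m^2n/s}}{5600\,\gamma}.\tag{11}$$

*Privacy makes it small.* Condition on $v$ and all $x_t$. Fix a possible value $\mathbf Q_0$ of $\mathbf Q$, and define
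$$\ell(\mathbf W)=\ln\frac{\Pr[\mathbf Q=\mathbf Q_0\mid\mathbf W]}{\Pr[\mathbf Q=\mathbf Q_0]}.$$
Changing $W_t$ to $W_t'$ takes $\lceil\tau\|W_t-W_t'\|_F\rceil$ neighboring steps. So, with $\Lambda=\varepsilon\tau\sqrt T$,
$$|\ell(\mathbf W)-\ell(\mathbf W')|\le T+\Lambda\|\mathbf W-\mathbf W'\|_F.$$
The function $g(\mathbf W)=\inf_{\mathbf W'}\{\ell(\mathbf W')+\Lambda\|\mathbf W-\mathbf W'\|_F\}$ is $\Lambda$-Lipschitz and satisfies $g\le\ell\le g+T$. Since $\mathbb Ee^\ell=1$, Jensen's inequality gives $\mathbb Eg\le0$.

The function $f(\mathbf W)=\|\mathbf W\mathbf Q_0^{\mathsf T}\|_*$ is $\sqrt T$-Lipschitz. Its argument inside the norm has rank at most $m$, so $\mathbb Ef\le\sqrt{m^2nT}$. Put $\alpha=1+\varepsilon\tau$. By Jensen's inequality and Fact 6,
$$\alpha\,\mathbb E[f\mid\mathbf Q=\mathbf Q_0]\le\ln\mathbb Ee^{\alpha f+\ell}\le T+\alpha\sqrt{m^2nT}+T(\alpha+\varepsilon\tau)^2/2.$$
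Divide by $\alpha T$, average over the conditioning, and compare with (11):
$$\mu\le\sqrt{m^2n/T}+3+2\varepsilon\tau.$$
By the hypothesis on $\gamma^2s$, each of the first two terms on the right is at most $\mu/4$. Hence $\tau\ge\mu/(4\varepsilon)$, and $\zeta=\gamma\tau\sqrt m=\Omega(\sqrt{mn/s}\cdot m/\varepsilon)$. ∎

## Appendix A: Proof of Claim 14

We begin in one dimension. Let $u/2\le j\le u$, $|\eta|\le\varepsilon/\sqrt{uL}$, and $\xi\sim\chi_j^2$. We show that $\xi$ is $(O(\varepsilon),\delta)$-close to each of $(1+\eta)\xi$ and $\xi+u\eta$.

Each of the three variables lies, except with probability $\delta$, in an interval centered at $j$ of radius $O(\sqrt{uL})$. Since $u\ge C_1L$, the interval of twice that radius lies in $[j/2,2j]$. On this larger interval, the derivative of the log-density of $\xi$ is
$$\frac{j/2-1}{x}-\frac12=O(\sqrt{L/u}).$$
The inverses of the two transformations move points of the smaller interval by $O(u|\eta|)$, and have Jacobian $1+O(|\eta|)$. So on the smaller interval the logarithms of the density ratios are $O(|\eta|\sqrt{uL})=O(\varepsilon)$ in absolute value, as required.

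Now conjugate by $\Sigma^{-1/2}$, so that $\Sigma=I$. Write $uW(I)=G^{\mathsf T}G$, with $G$ a $u\times T$ standard Gaussian matrix.

*Changing the covariance.* In an eigenbasis of $\Lambda_1$, passing from $W(I)$ to $W(I+\Lambda_1)$ rescales at most two columns of $G$. The squared length of a column is a $\chi_u^2$ variable, independent of its direction and of the other columns. The one-dimensional statement shows that $W(I)$ and $W(I+\Lambda_1)$ are $(O(\varepsilon),O(\delta))$-close.

*Adding a shift.* The matrix $\Lambda_2$ is a sum of two terms $\eta ww^{\mathsf T}$, with $w$ a unit vector and $|\eta|\le\varepsilon/\sqrt{uL}$. For one such term, rotational invariance lets us take $w$ to be the last basis vector.

The last diagonal entry of $G^{\mathsf T}G$ equals a function of the other entries plus the squared distance from the last column of $G$ to the span of the others. This squared distance is a $\chi^2_{u-T+1}$ variable, independent of the other entries. Hence $W(I)$ and $W(I)+\eta ww^{\mathsf T}$ are $(O(\varepsilon),\delta)$-close.

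Closeness is preserved when the same fixed matrix is added to both sides. Chaining these comparisons proves the claim. ∎
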